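# Transformers Travel Light: Exact Tree Search at the Optimal Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can run a search algorithm on an unknown tree by reading the trace of its own interaction with the environment. Kim et al. (2026) proved this for Monte Carlo Tree Search with 12 layers and embedding dimension $7TB+26$, where $T$ is the search budget and $B$ the branching factor. Their construction reserves coordinates for every state, which raises a question: *Must a Transformer grow wider in order to search longer?* We show that it need not. With the same model and trace format, 4 layers and dimension $2B$ exactly implement UCT and the other path-based policies, and no depth allows a smaller dimension. The construction also excludes fully explored sub-trees, a part of the algorithms that the earlier proof left out. For the leaf-based policies, we show that the optimal dimension is exactly $TB-1$ and attain it at the optimal depth. Finally, when paths are omitted from the trace, every one of these policies needs dimension $\Omega(TB)$, even for approximate imitation.

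## 1 Introduction

A problem solver facing many alternatives must repeatedly (i) list candidate steps, (ii) choose one, and (iii) judge the outcome. Systems built on language models often delegate the choice to an external tree search (Yao et al., 2023). To study whether the model could make this choice itself, Kim et al. (2026) introduced *unknown tree search with bandit feedback*, in which the environment supplies the candidates and the evaluations. They constructed Transformers for two leaf-based and four path-based policies.

These constructions keep a table over all $TB+1$ states inside a single embedding. Yet a path-based policy compares at most $B$ children at a time, and the history is already in the context. This leads to our question:

<p align="center"><em>Must a Transformer grow wider in order to search longer?</em></p>

We determine the least embedding dimension for all six policies, for every $B\ge2$ and $T\ge3$.

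| Policy | Kim et al.: layers, dimension | This paper: layers, dimension | Dimension needed at any depth |
|---|---|---|---|
| Uniform leaf | $3,\ TB+10$ | $1,\ TB-1$ | $TB-1$ |
| Greedy leaf | $3,\ TB+10$ | $2,\ TB-1$ | $TB-1$ |
| Uniform path, pure exploration, greedy path, UCT | $12,\ 7TB+26$ | $4,\ 2B$ | $2B$ |

Our contributions are the following:

- We implement a general class of path-based policies in dimension $2B$, with or without the exclusion of fully explored sub-trees. The main idea is to defer each backup until the search returns to the node concerned.
- We prove matching lower bounds on the dimension, and we show that the policies that use the feedback need exactly two layers when the dimension is unrestricted.
- We show that the paths in the trace are necessary for this saving. Without them, even approximate imitation needs dimension $\Omega(TB)$.

## 2 Related Work

**Transformers as Search Policies.** The closest results are Theorems 1 and 2 of Kim et al. (2026), whose setting and tokenizations we adopt. We know of no later improvement of their bounds. Yang et al. (2026) construct and train a Transformer for randomized depth-first search in a hidden tree, using linearly independent node embeddings. Dutta et al. (2026) realize depth-first search and Dijkstra's algorithm on a given graph, and aggregate sub-tree statistics during explicit backtracking steps. Ma and Sojoudi (2026) analyze the learning of graph search. These works treat other algorithms and other traces. In particular, our traces have no backtracking steps in which a backup could take place.

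**General Simulation Results.** Transformers with chain of thought can simulate Turing machines (Pérez et al., 2021) and word RAMs (Li et al., 2026; Brösamle, 2026). These simulations write their computation into additional tokens. Here the token sequence is prescribed, so they do not apply. We do use standard devices from this literature: quadratic scores for equality tests, retrieval of the latest matching token, and counting by averaging (Weiss et al., 2021). We also recover a set from its power sums, as streaming algorithms do (Eppstein and Goodrich, 2011).

**Geometry of the Output Layer.** A linear output layer can single out every $k$-subset of a large vocabulary precisely when its dimension is at least $2k$. This is the classical theory of neighborly polytopes (Gale, 1963), applied to language models by Zucchet et al. (2026). Sanford et al. (2023) and Grivas et al. (2024) use the same polytopes. Our $2B$-dimensional unembedding and Lemma 7 are instances of this known fact. What is new is that the whole search computation fits in the dimension that the output layer already requires.

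## 3 Problem Formulation and Model Interfaces

Fix $B\ge2$ and $T\ge3$, and put $n=TB$. The environment is a hidden rooted tree in which each state $s$ has a set $N(s)$ of at most $B$ children. At step $t=0,\dots,T$ the agent selects a state $s_t$, starting with the root. It then receives a value $v_t\in[0,1]$ and the set $N(s_t)$, whose size we denote by $b_t$. The *frontier* consists of the revealed states that have not been selected.

At most $n+1$ states are revealed before the last selection. They carry distinct labels from $\{0,\dots,n\}$. The root has label $0$, and the other labels are arbitrary, as in the constructions of Kim et al. We identify a state with its label.

### 3.1 Reference Search Algorithms

**Leaf-Based Sampling.** *Uniform leaf sampling* selects a uniformly random frontier state. *Greedy leaf sampling* selects uniformly among the frontier states whose parent received the largest value.

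**Path-Based Sampling.** These policies descend from the root and select the first state that has no revealed child. Let $I(c)$ be the set of completed steps whose path contains $c$, and define
$$
\mathrm{count}(c)=|I(c)|,\qquad \mathrm{value}(c)=\sum_{r\in I(c)}v_r,\qquad \mathrm{open}(c)=1+\sum_{r\in I(c)}(b_r-1).
$$
Selecting a frontier state at step $r$ replaces it by $b_r$ new ones. Hence, if no state is selected twice, $\mathrm{open}(c)$ is the number of frontier states in the sub-tree of a revealed state $c$. The children of $u$ that are not fully explored form the set $N^*(u)=\{c\in N(u):\mathrm{open}(c)>0\}$.

*Uniform path sampling* moves from $u$ to a uniform element of $N^*(u)$. The other three policies move to a uniform unvisited child if there is one. Otherwise they choose uniformly among the maximizers over $N^*(u)$ of
$$
-\mathrm{count}(c),\qquad \mathrm{value}(c),\qquad\text{or}\qquad \frac{\mathrm{value}(c)}{\mathrm{count}(c)}+C\sqrt{\frac{\log(2\,\mathrm{count}(u))}{\mathrm{count}(c)}} .
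$$
These are *pure exploration*, *greedy path sampling*, and *UCT* (Kocsis and Szepesvári, 2006), where $C>0$ is fixed.

**Local Policies.** We call a descent policy *local* if its distribution over $N(u)$ depends only on the table
$$
\{(c,\mathrm{count}(c),\mathrm{value}(c),\mathrm{open}(c)):c\in N(u)\},\tag{1}
$$
and is piecewise continuous in the real entries. It is *flat* if this distribution is always uniform on its support. Since $\mathrm{count}(u)=1+\sum_{c\in N(u)}\mathrm{count}(c)$, the four policies above are flat and local. So are their variants with $N$ in place of $N^*$, which are the ones treated in the proof of Kim et al.

### 3.2 Model Interfaces

We use the theoretical Transformer of Kim et al. It has one causal hard-attention head per layer, piecewise continuous token-wise functions, and a linear unembedding. Decoding is greedy with uniform tie-breaking unless we say otherwise. Appendix A.1 gives the definition.

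A Transformer *exactly implements* a policy if it has the policy's next-token distribution whenever it is the agent's turn. Our constructions work on every valid trace on which the policy is defined. Our lower bounds use only traces that the policy itself produces with positive probability.

## 4 Theoretical Analysis of the Dimension Needed for Search

Traces consist of state tokens $S_0,\dots,S_n$, value tokens $V_\alpha$ for $\alpha\in[0,1]$, and markers. They end with the selection in step $T$.

**Leaf-Based Tokenization.** A step $t$ with $N(s_t)=\{c_1,\dots,c_{b_t}\}$ is written as

> `?` $S_{s_t}$ `%` $V_{v_t}$ `#` $S_{c_1}\cdots S_{c_{b_t}}$.

The agent produces the token after `?`. A trace is valid if every selection after the root is a frontier state.

**Tree-Based Tokenization.** The trace begins with `[BOS]`, and each step spells out its path:

> `?` $S_0$ `>` $\cdots$ `>` $S_{s_t}$ `%` $V_{v_t}$ `#` $S_{c_1}\cdots S_{c_{b_t}}$.

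The agent produces everything after `?` up to and including `%`. A trace is valid if every path follows revealed edges and ends at a state with no revealed child. Thus only a childless state can be selected twice. We call the state tokens before `%` *path tokens*, and those after `#` *list tokens*.

Our results are as follows.

**Theorem 1 (Leaf-Based Search Policies).** *Under Leaf-Based Tokenization, a 1-layer Transformer exactly implements uniform leaf sampling, and a 2-layer Transformer exactly implements greedy leaf sampling. Both have embedding dimension $d=TB-1$.*

**Theorem 2 (Path-Based Search Policies).** *Under Tree-Based Tokenization, every flat local policy is exactly implemented by*

- *(a) a 4-layer Transformer with $d=2B$, and also by*
- *(b) a 2-layer Transformer with $d=\max\{2B,T+2\}$.*

**Theorem 3 (Optimality).**

- *(a) At any depth, exact implementation requires $d\ge TB-1$ for the two policies of Theorem 1. It requires $d\ge2B$ for each of the four path-based policies under Tree-Based Tokenization.*
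- *(b) At any dimension, no 1-layer Transformer exactly implements greedy leaf sampling, greedy path sampling, or UCT under the respective tokenization.*
- *(c) For every $\varepsilon\in[0,1/2)$ there is $C_\varepsilon>0$ with the following property. Suppose that, under Leaf-Based Tokenization, a Transformer always matches the next-state distribution of one of the six policies within total variation distance $\varepsilon$. Then $d\ge C_\varepsilon TB$. This holds at any depth, for both greedy decoding and softmax sampling.*

The main result is Theorem 2(a). For discretized feedback, it needs neither very long numbers nor hard attention.

**Corollary 4 (Precision and Softmax).**

- *(a) Suppose all values are multiples of $1/R$ for a positive integer $R$. Then the activations in Theorem 2(a) are rationals with $O(B\log(TB)+\log R)$ bits. Moreover, the theorem holds exactly with softmax attention.*
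- *(b) With softmax sampling, 4 layers and $d=2B$ implement every local policy, flat or not, within any prescribed positive total variation distance. This includes uniform leaf sampling under Tree-Based Tokenization.*

The constructions are in Appendix A and the lower bounds in Appendix B. We outline the proof of Theorem 2(a) here.

The difficulty is to compute $\mathrm{value}(c)$. A path token cannot see the value of its own step, because that value comes later. Nor can one head simply collect the value tokens of the steps in $I(c)$. The sets it can collect are faces of the convex hull of their keys, so a strictly decreasing chain of them has at most $d+1$ nonempty members. Along a deep path, the sets $I(c)$ form a much longer chain.

We therefore defer each backup, in the spirit of lazy updates in data structures. When the search passes through $u$, the `>` after $S_u$ reports the outcome of the *previous* pass through $u$. The layers act as follows:

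1. *Local context.* Tokens read their neighbors, and each value token finds the start of its step.
2. *Previous pass.* The `>` after $S_u$ finds the child chosen on the previous pass through $u$.
3. *Deferred backup.* It fetches the value and the number of children revealed at the end of that pass.
4. *Aggregation.* It sums all reports concerning $u$, including its own, and recovers the table (1).

Every completed pass through $u$ is then reported exactly once. Reports concerning different states sit on disjoint sets of tokens, so an equality test is enough to collect them.

> **Finding 1.** When paths appear in the trace, the dimension needed for exact Monte Carlo Tree Search is $2B$, whatever the budget or the depth of the tree.

> **Finding 2.** When paths are omitted, all six policies need dimension $\Omega(TB)$, even approximately.

## 5 Discussion and Conclusion

We have determined the least embedding dimension for each of the six reference policies. Whether it grows with the budget depends on the trace format. Even uniform leaf sampling shows this: approximating it needs dimension $\Omega(TB)$ when a state is named directly, but only $2B$ when the state is reached by a path.

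**Limitations and Future Directions.** We do not determine whether two or three layers can reach dimension $2B$ for all $T$ at the precision of Corollary 4. Our two-layer constructions use long numbers and pass the whole history to a feed-forward function. Their role is to locate the exact limits of the model. In Theorem 2(a) the dimension is independent of $T$, but some scalar constants are not.

As in Kim et al., feed-forward functions are unrestricted. Those of Theorem 2(a) perform elementary arithmetic, find the integer roots of one polynomial, and evaluate the policy once. The dimension lower bounds use arbitrary labels, one token per state, and the random choices made by the policies. Other interfaces may permit smaller models. We make no claim about learnability.

## Appendix A: Theoretical Constructions

### A.1 Transformer Model

The token $x_i$ at position $i\ge1$ starts with $h_i=E(x_i)+p_i\in\mathbb R^d$. The positional embeddings $p_i$ are fixed, and $\alpha$ enters one coordinate of $E(V_\alpha)$ affinely. A layer computes
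$$
J_i=\operatorname*{arg\,max}_{j\le i}\langle Qh_i,Kh_j\rangle,\qquad
\tilde h_i=h_i+\frac1{|J_i|}\sum_{j\in J_i}Vh_j,\qquad
h_i\leftarrow\tilde h_i+f(\tilde h_i),
$$
where $f$ is piecewise continuous. The causal mask is the one used in the proofs of Kim et al. After the last layer, each state token or marker $x$ has logit $\langle U_x,h_i\rangle$. The next token is uniform among those with the largest logit.

Any bilinear form can serve as the score. Since $f$ can cancel the residual, it can overwrite $h_i$. Unused coordinates are zero.

**Notation.** A step has at most $L=2T+B+5$ tokens. Put $M=(T+1)L+2$, which exceeds both the length of any trace and $n+7$. The *code* of $S_k$ is $k$. The five markers have codes $n+1,\dots,n+5$, and value tokens have code $n+6$. We set $\alpha_i=\alpha$ if $x_i=V_\alpha$, and $\alpha_i=0$ otherwise. The standard basis vectors are $e_1,e_2,\dots$

### A.2 Proof of Theorem 1

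**Lemma 5.** *Under either tokenization, two layers of dimension $T+2$ allow the second feed-forward function to recover $x_1,\dots,x_i$ at every position $i$ that does not hold a value token.*

*Proof.* Let the *anchor* be `[BOS]` in a tree-based trace and $S_0$ in a leaf-based trace. It occurs only once. The first layer uses $5\le T+2$ coordinates: the code, $\alpha_i$, the position, an anchor indicator, and a flag that marks the anchor and every `?`.

The score is $i$ times the flag of $x_j$, and $V$ projects onto the anchor indicator. A token of step $t$ at a position $i>1$ attends to $t+2$ tokens, so its indicator increases by $1/(t+2)$. Its code gives the original indicator, so it learns $t$. The step of position $1$ is known in advance.

The feed-forward function writes $iM+\mathrm{code}(x_i)$ in coordinate $T+2$, and
$$
\mu_i=(\mathrm{code}(x_i)+1)\,M^{\,i\bmod L}+\alpha_i/2
$$
in coordinate $t+1$. It clears everything else, and `[BOS]` writes no $\mu_i$.

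The second layer attends uniformly, with $V$ the projection onto the first $T+1$ coordinates. A non-value token reads its position and code from coordinate $T+2$. It reads its step from the last nonzero coordinate among the others. It can therefore subtract $\mu_i$ and multiply by $i$, which gives the sum of the $\mu_j$ over each step so far. For a completed step $t$, the fractional part of this sum is $v_t/2$. The tokens of a step occupy distinct base-$M$ digits, in cyclic order starting from its unique `?`. This determines the trace. ∎

**Greedy Leaf Sampling.** Since $T+2\le TB-1$, Lemma 5 applies. At each `?`, the last feed-forward function computes the set $A$ from which the policy chooses.

**Uniform Leaf Sampling.** Set $E(S_k)=e_k$ for $1\le k<n$ and $E(S_n)=3e_1$, and embed every other token as $0$. Take $p_i=2ie_2$, uniform attention, and $V=I$. Let $m_k\in\{0,1,2\}$ be the number of occurrences of $S_k$ so far.

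At a `?`, coordinate 2 becomes $3i+1+m_2/i$. As $m_2<i$, this determines $i$ and $m_2$. Coordinate 1 is $(m_1+3m_n)/i$, and each remaining coordinate $k$ is $m_k/i$. So all the $m_k$ with $k\ge1$ are determined, and the frontier is $A=\{k\ge1:m_k=1\}$.

**Final Unembedding.** For $z\in\mathbb R^{n-1}$, give every marker logit $0$ and give $S_k$ the logit $\ell_k$, where
$$
\ell_k=z_k\quad(1\le k<n),\qquad \ell_n=-\sum_{k=1}^{n-1}z_k,\qquad \ell_0=-\frac2n\ell_n.
$$
A frontier has at most $1+T(B-1)\le n-2$ elements. Choose $z$ so that $\ell_k=\mathbf 1[k\in A]-|A|/n$ for $1\le k\le n$. The logits on $A$ are equal and at least $2/n$, while all others are below $2/n$. At the first `?`, take $z=(1,\dots,1)$, which makes $S_0$ the unique maximizer. ∎

### A.3 Proof of Theorem 2

**Records.** After each of the first two layers, a token keeps a *record*. It consists of five integers $z_1,\dots,z_5\in[0,M)$ and one real $v\in[0,1]$, where $z_1$ is the position and $z_2$ is the code. We store it as
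$$
w=\sum_{k=1}^5z_kM^{-k}+\frac v2M^{-5}\in[0,1).
$$
The record can be read from $w$ by taking integer parts, and a later position always has a larger $w$.

**Lemma 6 (Lookup).** *Suppose a feed-forward function can compute, at each position $i$, a record $w_i$, an integer query $q_i$, and a pair of integers $(\lambda_i,\rho_i)$. Then, using four coordinates, the next feed-forward function can recover both $w_i$ and $w_j$, where $j\le i$ is the last maximizer of $(q_i-\lambda_j)(\rho_j-q_i)$.*

*Proof.* Write $h_i=(1,\ q_i,\ \lambda_i+\rho_i,\ w_i-\lambda_i\rho_i)$ and use the score
$$
h_{i,2}h_{j,3}+h_{i,1}h_{j,4}=q_i^2+(q_i-\lambda_j)(\rho_j-q_i)+w_j.\tag{2}
$$
The product is an integer, and $w_j\in[0,1)$ increases with $j$. So the stated $j$ is the unique maximizer. Let $V$ send coordinate 4 to coordinate 1. After attention, the fractional parts of coordinates 1 and 4 are $w_j$ and $w_i$. ∎

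**Embedding Construction.** Let $\chi_i$ indicate that $x_i$ is `?`, and let $\eta_i=(\mathrm{code}(x_i)+\alpha_i/2)/M\in[0,1)$. Let $\delta_i$ be $-2$ for state tokens, $2M$ for value tokens, and $-1$ for markers. Set
$$
E(x_i)=(0,\ \delta_i,\ 4M\chi_i,\ \eta_i-4M^2\chi_i),\qquad p_i=(1,\ i,\ 2i,\ -i^2).
$$

**Layer 1: Reading the Local Context.** Use the bilinear form on the left of (2), with the same $V$. Writing $q=i+\delta_i$, the score of position $j$ is
$$
(2qj-j^2)+4M\chi_j(q-M)+\eta_j.
$$
All terms except $\eta_j$ are integers. There are two cases of interest.

- Suppose $x_i$ is `>`, `%`, or a non-root state token. Then $1\le q<i<M$ and $x_q$ is not `?`. The first term is uniquely maximized at $j=q$. The second term vanishes there and is never positive. So the token attends to position $q$.
- Suppose $x_i$ is a value token. Then $q>2M$. The first term increases with $j$ and lies in $(0,2Mq)$, while $4M(q-M)>2Mq$. So the token attends to the last `?`.

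Coordinate 1 becomes $1-j^2-4M^2\chi_j+\eta_j$. Its fractional part gives $x_j$, and then its integer part gives $j$. Coordinates 4 and 3 still give $x_i$ and $i$.

The records are now filled as follows. Each `>` and `%` records the preceding state. Each non-root state token records the code of $x_{i-2}$. Each value token records its value and the position of the `?` that opened its step. Other tokens record only their position and code.

**Layer 2: Locating the Previous Pass.** Apply Lemma 6 with $\lambda_j=\rho_j=\kappa_j$, where the key $\kappa_j$ is

- $u$, if $x_j$ is a non-root state token and $x_{j-2}=S_u$;
- $-1$, if $x_j$ is `%` or `?`;
- $-2$, if $x_j$ is a value token;
- $-3$, otherwise.

Each token fetches the last token whose key equals its query, if one exists. A key is determined by the record, so the token can tell whether the match succeeded. Three kinds of token use the result, and the others query $-3$.

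- A state token queries $-1$. It is a list token exactly when it fetches a `%`, and in that case the fetched record gives its parent. It records these facts.
- A `?` queries $-2$. Let $a_t$ and $a'_t$ be the positions of the `?` and of the value token in step $t$. The `?` that opens step $t+1$ records $a_t$, $a'_t$, $v_t$, and $b_t=a_{t+1}-a'_t-2$.
- A `>` after $S_u$ queries $u$. It records $u$ together with the label $c$ and position $\nu$ of the match. If there is no match, it records $c=\nu=0$.

Every other token keeps its record.

Say that a step *passes through* $u$ if its path contains $u$ followed by a child. In each such step, the path token of that child has key $u$. At most one other token has key $u$, namely a list token two places after the list token of $u$. That token precedes every pass through $u$. Consequently:

- If an earlier step passed through $u$, then $\nu$ lies in the path of the last such step, and $c$ is the child chosen there.
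- Otherwise, $\nu$ is zero or is the position of a list token.

**Layer 3: Deferred Backup.** Apply Lemma 6 again. The `?` that opens step $t+1$ uses $(\lambda,\rho)=(a_t,a'_t)$, and all other tokens use $(0,0)$. Each `>` queries $\nu$, and the other tokens query $0$ and ignore the result.

The product $(\nu-a_t)(a'_t-\nu)$ is positive exactly when $\nu$ lies in the path of step $t$. The pair $(0,0)$ never gives a positive product. The querying token can compute the winning product from the fetched record.

Suppose $r$ is the last earlier step that passed through $u$. The `?` that opens step $r+1$ precedes the current `>`, and it is the only token with a positive product. So the `>` obtains $(c,b_r,v_r)$, and we say that it *reports* step $r$. If there is no such step, no product is positive, and the `>` reports nothing.

Now consider a `>` after $S_u$ in step $t$. Let $r_1<\dots<r_g$ be the earlier steps that passed through $u$, and put $r_{g+1}=t$. We have shown the following.

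> **(∗)** The `>` after $S_u$ in step $r_1$ reports nothing, and the one in step $r_{k+1}$ reports step $r_k$ for $1\le k\le g$. Hence each earlier pass through $u$ is reported exactly once by these tokens, the current one included.

**Layer 4: Aggregating the Reports.** Put $H=M^{B+3}$. The third feed-forward function assigns each token an owner $o$, a label $c$, and a weight $\omega>0$:

| Token | $o$ | $c$ | $\omega$ |
|---|---|---|---|
| path token $S_u$ | $u$ | $0$ | $1$ |
| `>` after $S_u$, with no report | $u$ | $0$ | $2$ |
| `>` after $S_u$, reporting $(c,b_r,v_r)$ | $u$ | $c$ | $v_r+Mb_r+M^2c$ |
| list token $S_c$ with parent $u$ | $u$ | $c$ | $Hc$ |
| `%` after $S_u$ | $u$ | $0$ | $H^2$ |
| any other token | $-1$ | $0$ | $1$ |

It then writes
$$
h=\omega\cdot(1,\ o,\ o^2,\ c,\ c^2,\dots,c^{B-1})\in\mathbb R^{B+2}.
$$
The score of the fourth layer is
$$
2h_{i,2}h_{j,2}-h_{i,1}h_{j,3}-h_{i,3}h_{j,1}=-\omega_i\omega_j(o_i-o_j)^2.
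$$
Its maximum is zero, attained exactly on $J=\{j\le i:o_j=o_i\}$. Put $m=|J|$. Let $V$ send coordinate 1 to coordinate 3, send each of the coordinates $4,\dots,B+2$ to itself, and discard the rest.

A prediction is needed only at a `?`, a path token, or a `>`. At these tokens, the unchanged coordinates 1 and 2 give $\omega_i$ and $o_i$, and $c_i=\lfloor\omega_i/M^2\rfloor$. The feed-forward function can therefore subtract the residual. With the convention $0^0=1$, it obtains
$$
y_k=\frac1m\sum_{j\in J}\omega_jc_j^k,\qquad 0\le k\le B-1.
$$

If $o_i=-1$, the token is `?`, and the next token is $S_0$. If $o_i=u\ge0$ and $\omega_i=1$, it is the path token $S_u$. In this case $y_1>0$ exactly when $u$ has a revealed child. The next token is `>` if so, and `%` otherwise.

**Recovering the Table.** In the remaining case, the token is a `>` after $S_u$. Since $u$ has revealed children, it was selected exactly once. So $J$ consists of one `%`, $|N(u)|$ list tokens, $g+2$ path tokens, and $g+1$ tokens `>`. In particular,
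$$
m=|N(u)|+2g+4.\tag{3}
$$
By (∗), the reports with label $c\in N(u)$ have total weight
$$
\Omega_c=\mathrm{value}(c)+M\sum_{r\in I(c)}b_r+M^2c\cdot\mathrm{count}(c).\tag{4}
$$
Hence
$$
my_k=H^2\,\mathbf 1[k=0]+HP_{k+1}+\Gamma_k,
$$
where
$$
P_k=\sum_{c\in N(u)}c^k,\qquad \Gamma_k=(g+4)\,\mathbf 1[k=0]+\sum_{c\in N(u)}\Omega_c\,c^k .
$$
Fewer than $M$ tokens contribute to $\Gamma_k$, and each contributes less than $M^3\cdot M^{B-1}$. So $0\le\Gamma_k<H$. The feed-forward function decodes in four steps.

1. *The normalization.* We have $my_0=H^2+\Delta$ with $0\le\Delta<H(P_1+1)\le HM^2$. Then $0\le m-H^2/y_0\le m\Delta/H^2<M^3/H<1$. Therefore $m=\lceil H^2/y_0\rceil$.
2. *The children.* Dividing $my_k-H^2\mathbf 1[k=0]$ by $H$ gives quotient $P_{k+1}$ and remainder $\Gamma_k$. By Newton's identities, $P_1,\dots,P_B$ determine the polynomial $X^{B-|N(u)|}\prod_{c\in N(u)}(X-c)$. Its nonzero roots form $N(u)$.
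3. *The totals.* Equation (3) now gives $g$, so the sums $\sum_c\Omega_cc^k$ are known for $0\le k<|N(u)|$. The labels are distinct, so this Vandermonde system determines every $\Omega_c$.
4. *The statistics.* We have $\mathrm{value}(c)\le T<M$, $\sum_{r\in I(c)}b_r\le TB<M$, and $c\ge1$. Division with remainder in (4) gives $\mathrm{count}(c)$, $\sum_{r\in I(c)}b_r$, and $\mathrm{value}(c)$. These give $\mathrm{open}(c)$.

This is the table (1), and the policy determines from it the set of children among which to choose.

**Final Unembedding.** In every case we know the set $A$ of codes on which the next token must be uniform, and $1\le|A|\le B$. Give the token with code $x$ the vector $U_x=(x,x^2,\dots,x^{2B})$. Let the last feed-forward function output the vector $h_A$ of coefficients of $X,\dots,X^{2B}$ in $-\prod_{a\in A}(X-a)^2$. Then
$$
\langle U_x,h_A\rangle=\prod_{a\in A}a^2-\prod_{a\in A}(x-a)^2,\tag{5}
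$$
which is maximal exactly on $A$.

Apart from the policy itself, every feed-forward function consists of finitely many case distinctions and arithmetic operations. Extended by zero to inputs that it cannot decode, it is piecewise continuous. The dimension used is $\max\{4,B+2,2B\}=2B$. This proves (a).

For (b), compute $A$ from the trace using Lemma 5, and apply the same unembedding. ∎

### A.4 Proof of Corollary 4

**Part (a).** Put $Z=2RM^5$ and $G=M^{2B+8}$. Every coordinate entering an attention layer is a multiple of $1/Z$ with absolute value at most $G$. Attention averages fewer than $M$ vectors, so its outputs have denominators at most $MZ$. The entries of $U_x$ and $h_A$ are integers of size $M^{O(B)}$. As $\log M=O(\log(TB))$, the precision bound follows.

For softmax attention we use the standard method of scaling the scores (see Yang et al., 2024), followed by rounding. Our bilinear forms have integer coefficients, so distinct scores differ by at least $Z^{-2}$. Multiply them by $\gamma Z^2$. The softmax weights are then within $\ell_1$ distance $2Me^{-\gamma}$ of the hard weights.

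Each row of $V$ has at most one nonzero entry, which equals $1$. So each output coordinate changes by at most $2MGe^{-\gamma}$. Distinct fractions with denominators at most $MZ$ differ by at least $(MZ)^{-2}$. For $\gamma>\ln(4M^3Z^2G)$, rounding to the nearest such fraction therefore restores the hard-attention output exactly. Let each feed-forward function begin with this rounding.

**Part (b).** Let $P$ be the required next-token distribution, with support $A$. Take a polynomial of degree less than $|A|$ that equals $\ln P(a)$ at each $a\in A$. Let $h'$ be its vector of nonconstant coefficients, and output $h'+\gamma h_A$. Conditioned on $A$, the softmax distribution is exactly $P$. By (5), the mass outside $A$ tends to zero as $\gamma\to\infty$. The feed-forward function chooses $\gamma$, depending on $P$, large enough for the prescribed error.

For uniform leaf sampling, move from $u$ to $c$ with probability $\mathrm{open}(c)/\sum_{c'\in N(u)}\mathrm{open}(c')$. This policy is local. The denominator equals $\mathrm{open}(u)$, so the probabilities along a path telescope. Every frontier state is thus selected with probability $1/\mathrm{open}(0)$. The agent produces at most $2T+2$ tokens in a step, so error $\varepsilon/(2T+2)$ per token gives error at most $\varepsilon$ per step. ∎

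## Appendix B: Proof of Theorem 3

### B.1 Exact Dimension Bounds

The next lemma is the classical bound on neighborliness. We include the usual proof by Radon's argument.

**Lemma 7.** *Let $1\le k<n$ and $U_1,\dots,U_n\in\mathbb R^d$. Suppose every $k$-subset of $\{1,\dots,n\}$ equals $\operatorname{arg\,max}_x\langle U_x,h\rangle$ for some $h$. Then $d\ge\min\{2k,n-1\}$.*

*Proof.* Otherwise $d+2\le\min\{2k+1,n\}$. An affine dependence among $d+2$ of the vectors gives disjoint nonempty sets $I,J$ with $\sum_{x\in I}\theta_xU_x=\sum_{x\in J}\theta_xU_x$. Here the weights are positive and sum to one on each side. We may assume $|I|\le|J|$, so $|I|\le k$.

Choose a $k$-set that contains $I$ and omits some element of $J$, and take the inner product of both sides with its vector $h$. The left side equals the maximum, and the right side is strictly smaller. This is a contradiction. ∎

**Path-Based Policies.** Any $B$-subset of $\{1,\dots,n\}$ can be the set of children of the root. After the `>` in step 1, each of the four policies is uniform on that set. Since $n\ge3B$, Lemma 7 gives $d\ge2B$.

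**Leaf-Based Policies.** Let $A\subseteq\{1,\dots,n\}$ have size $k=\lfloor n/2\rfloor\le T(B-1)$. Form a chain $s_0,\dots,s_{T-1}$ from the root, using labels outside $A$. This is possible because $n-k\ge T$. Attach the elements of $A$ as further children, at most $B-1$ to each state of the chain, and let all values be zero.

Both policies select the chain with positive probability. At step $T$ they are then uniform on $A$. Lemma 7 gives $d\ge n-1$, which completes part (a). ∎

### B.2 One Layer Is Not Enough

Let the root have value $1$ and children $1,2$. Steps 1 and 2 select these children in order. They receive values $\alpha,\beta\in(0,1)$ and reveal the single children $3$ and $4$, respectively.

Let $X(\alpha,\beta)$ be this trace up to the `?` of step 3 in the leaf-based case, and up to the first `>` of step 3 in the path-based case. Let $X'(\alpha,\beta)$ be obtained by exchanging the labels $1\leftrightarrow2$ and $3\leftrightarrow4$. Each of the three policies produces both traces with positive probability. For $\alpha\ne\beta$, the next token is deterministic and has two properties:

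1. On either trace, it changes with the sign of $\alpha-\beta$.
2. It differs between $X(\alpha,\beta)$ and $X'(\alpha,\beta)$.

In a 1-layer Transformer, the query at the last position is the same on all these traces. The two varying value tokens thus have scores $a\alpha+\sigma_1$ and $a\beta+\sigma_2$, for constants $a,\sigma_1,\sigma_2$.

Suppose $a=0$. The attended set on $X$ is then fixed, so the output depends only on $\epsilon_1\alpha+\epsilon_2\beta$ for some fixed $\epsilon_1,\epsilon_2\in\{0,1\}$. Each such form takes a common value at a point with $\alpha>\beta$ and at a point with $\alpha<\beta$. This contradicts property 1.

Suppose $a\ne0$. Let $\tau$ and $\tau'$ be the largest scores of the remaining tokens in $X$ and $X'$. Choose $\zeta\in(0,1)$ such that $\sigma=a\zeta+\max\{\sigma_1,\sigma_2\}$ differs from both.

- If $\sigma<\tau$, then for $(\alpha,\beta)$ near $(\zeta,\zeta)$ neither varying token is attended to in $X$. The output is constant there, contradicting property 1. The case $\sigma<\tau'$ is the same, with $X'$.
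- If $\sigma>\max\{\tau,\tau'\}$, then near $(\zeta,\zeta)$ only varying tokens are attended to, in both traces. The two outputs coincide, contradicting property 2.

This proves part (b). ∎

### B.3 Approximate Search Without Paths

**The Hard Instances.** Choose an integer $D\ge0$ with $T/6<2^D\le T/3$, and put $k=2^DB>TB/6$. Take a complete binary tree of depth $D$, which we call the *core*. Give each of its $2^D$ deepest states $B$ children, and let all values be zero.

Fix the labels of the core. Since $2^{D+1}-2+2k\le3k\le TB$, there is a set $Y$ of $2k$ unused labels. Any $k$-subset $A$ of $Y$ can label the states outside the core.

We claim the following for pure exploration. If $u$ is a core state at depth $D-j$, then the first $2^{j+1}-1$ descents that reach $u$ select exactly the core states in its sub-tree. The first such descent selects $u$, which settles $j=0$. Let $j>0$. As long as neither child has received more than $2^j-1$ descents, induction shows that both lie in $N^*(u)$. The policy therefore keeps their counts within one of each other. So the next $2(2^j-1)$ descents split equally between them, and the claim follows by induction.

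Thus the first $2^{D+1}-1\le T$ steps select exactly the core. Because all values are zero, such a run also has positive probability under the other five policies. Afterwards, siblings have identical statistics. All six policies therefore select the next state from the uniform distribution $P_A$ on $A$.

**Counting the Outputs.** Let $q_A$ be the model's output on this trace, so that $\|q_A-P_A\|_1\le2\varepsilon$. Draw $\theta$ uniformly from $(0,1/k)$, and put $\widehat A=\{x\in Y:q_A(x)>\theta\}$. A label $x\in Y$ lies in $A\triangle\widehat A$ with probability at most $k|q_A(x)-P_A(x)|$. So some $\theta$ gives $|A\triangle\widehat A|\le2\varepsilon k$.

Under either decoding rule, probabilities are nondecreasing in the logits. Hence $\widehat A$ is cut out of the points $(U_x)_{x\in Y}$ by an affine halfspace. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By the Sauer–Shelah lemma (Sauer, 1972), they cut out at most $\sum_{j\le d+1}\binom{2k}{j}$ subsets of $Y$. Therefore
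$$
\frac{2^{2k}}{2k+1}\le\binom{2k}{k}\le\left(\sum_{j\le d+1}\binom{2k}{j}\right)\left(\sum_{j\le2\varepsilon k}\binom{2k}{j}\right).
$$
Let $\mathrm{Ent}$ be the binary entropy function. For $0\le\xi\le1/2$, we have the standard bound $\sum_{j\le2\xi k}\binom{2k}{j}\le2^{2k\,\mathrm{Ent}(\xi)}$. So either $d+1>k$, or
$$
\mathrm{Ent}\!\left(\frac{d+1}{2k}\right)\ge1-\mathrm{Ent}(\varepsilon)-\frac{\log_2(2k+1)}{2k}.
$$
Once $k$ exceeds a threshold depending only on $\varepsilon$, the right side is at least $(1-\mathrm{Ent}(\varepsilon))/2>0$. Then $d=\Omega_\varepsilon(k)$ in both cases. Smaller $k$ are covered by $d\ge1$. Since $k>TB/6$, part (c) follows. ∎
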